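# ON THE DISCRETIZED OPERATORS WHOSE COMPLEMENTARITY PROBLEMS ARE SOLVABLE AS LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cottle and Pang [4] studied a class $\mathcal C$ of matrices, much larger than the class of Z-matrices, whose linear complementarity problems can be solved as linear programs. We ask which discretized operators this enlargement admits. We prove that (1) a symmetric, finitely supported difference stencil with zero sum and nonnegative symbol gives matrices in $\mathcal C$ on all finite grids only if these are already Z-matrices, and (2) a positive function carries every symmetric Minkowski matrix into $\mathcal C$ if and only if it is a quotient of two Bernstein functions.

## 1. INTRODUCTION

A feasible linear complementarity problem whose matrix has nonpositive off-diagonal entries (a Z-matrix) can be solved by minimizing the sum of the variables over the feasible set. Mangasarian [10] found a far larger class of matrices for which a fixed linear form does the same job. Cottle and Pang [4], who called this class $\mathcal C$, showed that its members are quotients $YX^{-1}$ of Z-matrices and explained the phenomenon by least elements. The members of $\mathcal C$ are now known as hidden Z-matrices. (See [5], [8], [12], [14], [15].)

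The applications Cottle and Pang had in view are discretized differential equations. Yet the only matrix in their experiments has rows $(-1,2,-1)$, and it is a Z-matrix. Does the passage from Z-matrices to $\mathcal C$ gain anything for such applications? We have not found this question in the literature.

There is reason to hope that it does. Difference schemes of Z type are limited in accuracy, and on a fixed stencil they cannot approximate every elliptic operator. (See Motzkin and Wasow [13] and, for obstacle problems, Singh [19].) For the discrete maximum principle, the limit on accuracy has been overcome by writing high-order schemes as *products* of Minkowski matrices [3], [9]. One might expect *quotients* to do as much for linear programming.

Our first aim is to show that they do not. We consider symmetric, summable stencils with nonnegative symbol on a uniform grid of any dimension. If such a stencil has finite support and zero sum, then it gives matrices in $\mathcal C$ on all finite grids only when it is of Z type. Otherwise, on a large enough grid, no single linear form serves for all right-hand sides. We also show that infinite support does not permit more than second-order accuracy. In one dimension, the stencil $(-1,2,-1)$ turns out to be the most accurate one available.

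Our second aim is to locate a real gain among nonlocal operators, namely functions $f(A)$ of a Minkowski matrix such as a discrete Laplacian. The closest earlier result is that of Micchelli and Willoughby [11], who characterized the functions preserving symmetric Minkowski matrices. When all orders are admitted, their conditions single out the Bernstein functions. (See also [1].) We prove that a positive function, with no regularity assumed, carries all these matrices into $\mathcal C$ exactly when it is a quotient of two Bernstein functions. We also give an explicit test for this property.

The paper is arranged as follows. Section 2 has two parts, the first on notation and standard facts and the second on the class $\mathcal C$. Section 3 treats difference schemes, and Section 4 treats matrix functions.

## 2. BACKGROUND

### 2.1 Assorted preliminaries

We write $e$ for a vector of ones, $e^j$ for the $j$-th unit vector and $\rho$ for the spectral radius. The classes of Z-matrices and of matrices with positive principal minors are denoted by Z and P. The members of $K=Z\cap P$ are the *Minkowski* matrices, and the symmetric ones are the *Stieltjes* matrices.

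The following facts can be found in [7]. A Z-matrix $A$ belongs to $K$ if and only if $Av>0$ for some $v\ge0$. The same criterion may be applied to $A^T$. If $A\in K$, then $A^{-1}\ge0$ and the eigenvalues of $A$ have positive real parts. For $G\geq0$, we have $I-G\in K$ if and only if $\rho(G)<1$.

The linear complementarity problem $(q,M)$ asks for a vector $x$ with

$$q+Mx\ge0,\qquad x\ge0,\qquad x^T(q+Mx)=0 .$$

The linear program $(p,q,M)$ minimizes $p^Tx$ subject to the two inequalities. If $M\in P$, then $(q,M)$ has exactly one solution [16]. This solution is continuous in $q$ and $M\in P$, because it is one of finitely many locally bounded basic solutions and a limit of solutions is a solution.

A *Bernstein function* is a smooth function $g:(0,\infty)\to[0,\infty)$ with $(-1)^{l-1}g^{(l)}\ge0$ for all $l\ge1$. Put $\Delta_\tau g(t)=g(t+\tau)-g(t)$. We use the classical result below. (See [2, Chapter 4] and [17, Chapters 3 and 4].)

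**Theorem 2.1.** For a continuous function $g:(0,\infty)\to[0,\infty)$, the following are equivalent:

(a) $g$ is a Bernstein function;

(b) $(-1)^{l-1}\Delta_\tau^l g(t)\ge0$ for all $l\ge1$ and $t,\tau>0$;

(c) there are $g_0,g_1\ge0$ and a measure $\mu\geq 0$ on $(0,\infty)$ with $\int\min(1,u)\,d\mu<\infty$ such that

$$g(t)=g_0+g_1t+\int\big(1-\exp(-tu)\big)\,d\mu(u). \tag{2.1}$$

By (2.1), a nonzero Bernstein function extends holomorphically to the open right half-plane and has positive real part there.

### 2.2 The results of Mangasarian, Cottle and Pang

A square matrix $M$ belongs to $\mathcal C$ if there are $X,Y\in Z$ such that

$$MX=Y,\qquad r^TX+s^TY>0\quad\text{for some } r,s\ge0 . \tag{2.2}$$

The next theorem combines [10] with Theorem 3.9, Lemma 3.10 and Theorem 3.11 of [4].

**Theorem 2.2.** Suppose (2.2) holds. Then $X$ is nonsingular. If $p^TX>0$ and $(q,M)$ is feasible, then $(p,q,M)$ has a unique optimal solution, and it solves $(q,M)$.

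**Notation.** We put $\mathcal H=\mathcal C\cap P$. A vector $p$ is a *universal form* for $M\in P$ if, for every $q$, the solution of $(q,M)$ is the unique optimal solution of $(p,q,M)$.

## 3. CONNECTION WITH DIFFERENCE SCHEMES

The factor $X$ in (2.2) is far from unique. We first select a canonical one, which inherits the symmetries of $M$. This reduces the question for stencils to a convolution inequality (Theorem 3.4). From that inequality we obtain the two main results of the section, Theorems 3.6 and 3.8.

**Definition 3.1.** Let $M\in P$. Its *canonical column* with index $j$ is the vector $x$ satisfying

$$x_j=1;\qquad x_k\le0,\quad (Mx)_k\le0,\quad x_k(Mx)_k=0\quad(k\ne j). \tag{3.1}$$

The matrix $X^*$ formed by these columns is the *canonical factor* of $M$.

If $\beta$ is the set of indices other than $j$, then (3.1) says that $-x_\beta$ solves $(-M_{\beta j},M_{\beta\beta})$. Hence $X^*$ exists, is unique and is continuous in $M$. Both $X^*$ and $MX^*$ are Z-matrices. By uniqueness, every permutation matrix that commutes with $M$ commutes with $X^*$.

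The following lemma is known in substance [12], [14], [15]. We prove it in the form we need.

**Lemma 3.2.** For $M\in P$, the following are equivalent:

(a) $M\in\mathcal C$;

(b) $M$ has a universal form;

(c) there is a vector $p>0$ such that $p^Tx>0$ whenever, for some $j$, we have $x_j=1$ and $x_k(Mx)_k=0$ for all $k\ne j$;

(d) $X^*\in K$.

**Proof:** Theorem 2.2 shows that (a) implies (b). Let $p$ be a universal form, and let $x$ and $j$ be as in (c). Let $\bar x$ be the indicator vector of $\alpha=\{k\ne j: x_k\ne0\}$, and put $q=e-\bar x-M\bar x$. Then $\bar x$ solves $(q,M)$. Since $Mx$ vanishes on $\alpha$ and $x\ge0$ off $\alpha$, the vector $\bar x+\epsilon x$ is feasible for small $\epsilon>0$. Therefore $p^Tx>0$. The choice $x=e^j$ shows that $p>0$, and (c) follows.

Condition (c) gives $p^TX^*>0$, and hence (d). Finally, (d) gives (2.2) with $X=X^*$ and $s=0$. ∎

By padding vectors with zeros in (c), we see that principal submatrices of a member of $\mathcal H$ belong to $\mathcal H$.

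**Definition 3.3.** A *stencil* is an absolutely summable function $m:\mathbb Z^d\to R$ with $m(-k)=m(k)$. Its *symbol* is

$$\hat m(\theta)=\sum_k m(k)\cos(k\cdot\theta).$$

Its *sections* are the matrices $M_\Omega=(m(i-j))_{i,j\in\Omega}$ for finite $\Omega\subset\mathbb Z^d$. The stencil is *stable* if $m\ne0$ and $\hat m\ge0$. It is a *Z-stencil* if $m(k)\le0$ for all $k\ne0$.

By Parseval's formula, the sections of a stable stencil are positive definite, so they belong to P. We write $*$ for convolution, $\delta$ for its identity and $B_R$ for the cube $\{-R,\dots,R\}^d$. Every Z-stencil $z$ satisfies

$$\hat z(\theta)=\hat z(0)+\sum_{k\ne0}|z(k)|\,(1-\cos k\cdot\theta). \tag{3.2}$$

In particular, if $z\neq0$ and $\hat z(0)\ge0$, then $\hat z$ is nonnegative everywhere and positive almost everywhere.

**Theorem 3.4.** For a stable stencil $m$, the following are equivalent:

(a) every section of $m$ is a limit of matrices in $\mathcal H$;

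(b) there is a Z-stencil $x$ with $x(0)=1$ and $\hat x(0)\ge0$ such that $y=m*x$ is a Z-stencil.

If (b) holds with $\hat x(0)>0$, then every section belongs to $\mathcal H$ and has the universal form $e$.

**Proof:** Suppose (a) holds, and fix $R\geq1$. Let $\delta-a^R$ be the canonical column of $M_{B_R}$ with index $0$, extended by zeros. Then $a^R\ge0$ and $a^R(0)=0$. By uniqueness, $a^R$ is even. We claim that

$$\sum_k a^R(k)\le1. \tag{3.3}$$

Take $L>R$, and let $M^\nu\in\mathcal H$ converge to $M_{B_{L+R}}$. For $j\in B_L$, let $e^j-a^{\nu j}$ be the canonical column with index $j$ of the principal submatrix of $M^\nu$ on $j+B_R$, extended by zeros. Lemma 3.2(c) provides $p^\nu>0$ with

$$\sum_i p^\nu_i\,a^{\nu j}_i<p^\nu_j\qquad(j\in B_L).$$

Thus the nonnegative matrix $G^\nu=(a^{\nu j}_i)_{i,j\in B_L}$ has $\rho(G^\nu)<1$. By continuity of canonical columns, $G^\nu$ tends to $G=(a^R(i-j))_{i,j\in B_L}$. This matrix is symmetric and $\rho(G)\le1$, so

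$$|B_{L-R}|\sum_k a^R(k)\le e^TGe\le|B_L| .$$

Letting $L\to\infty$ proves (3.3).

Along a subsequence, $a^R$ converges pointwise to an even function $a\ge0$ with $a(0)=0$ and $\sum a(k)\le1$. By (3.1), $m*(\delta-a^R)\le0$ on $B_R\setminus\{0\}$. Dominated convergence now gives (b) with $x=\delta-a$.

Next suppose (b) holds with $x=\delta-a$ and $\hat x(0)>0$, so that $\sum a(k)<1$. Fix $\Omega$ and $j\in\Omega$. The map that sends $u$ to the function equal to $e^j$ on $\Omega$ and to $a*u$ off $\Omega$ is a contraction of $\ell^1(\mathbb Z^d)$. It preserves nonnegativity, so its fixed point $u^j$ is nonnegative. Moreover, $x*u^j$ vanishes off $\Omega$. For $i,j\in\Omega$, put $X_{ij}=(x*u^j)(i)$. Then

$$(M_\Omega X)_{ij}=(y*u^j)(i).$$

When $i\ne j$ we have $u^j(i)=0$, so both $X_{ij}$ and $(M_\Omega X)_{ij}$ are nonpositive. The $j$-th column sum of $X$ is $\hat x(0)\sum_k u^j(k)>0$. Hence (2.2) holds with $r=e$ and $s=0$, and Theorem 2.2 gives the last assertion.

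Finally, suppose only (b). For $0<\epsilon<1$, the Z-stencil $x_\epsilon=\delta-(1-\epsilon)a$ has a summable convolution inverse, given by the Neumann series. The stencil $m_\epsilon=y*x_\epsilon^{-1}$ has the symbol

$$\hat m_\epsilon=\frac{\hat m\,\hat x}{\epsilon+(1-\epsilon)\hat x}.$$

It is therefore stable, and its sections belong to $\mathcal H$ by the preceding paragraph. As $\epsilon\to0$, the symbols converge to $\hat m$ boundedly and almost everywhere. Thus $m_\epsilon\to m$ entrywise, which proves (a). ∎

We now show that finite support and zero sum leave no room for a nontrivial $x$. The essential case is $d=1$.

**Lemma 3.5.** Let $m\ne0$ be a finitely supported stencil on $\mathbb Z$ with $\hat m(0)=0$. If $x$ and $m*x$ are Z-stencils and $\hat x(0)\ge0$, then $x(n)=0$ for all $n\ne0$.

**Proof:** We may assume $x\ne0$. Write $z[t]=\sum_n z(n)t^n$. The Laurent polynomial $m[t]$ vanishes at $t=1$ and is unchanged when $t$ is replaced by $1/t$. Hence

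$$m[t]=(2-t-t^{-1})\,c[t],$$

where $c\ne0$ is a stencil supported in some interval $[-s,s]$ with $s\ge1$.

Put $w=c*x$. Then $w\ne0$, since $\hat c$ has only isolated zeros. The hypothesis on $m*x$ reads

$$2w(n)\le w(n-1)+w(n+1)\qquad(n\ge1).$$

A convex sequence tending to zero is nonnegative, so $w\ge0$.

Let $J$ be the interval of all $t\ge1$ for which $\sum_{n\ge1}|x(n)|t^n$ converges. For $t\in J$,

$$c[t]\,x[t]=w[t]>0 .$$

Since $x[1]\ge0$, it follows that $c[1]>0$. The continuous function $c[t]$ has no zero in $J$, so $c[t]>0$ and $x[t]>0$ throughout $J$. In particular,

$$\sum_{n\ge1}|x(n)|\,t^n<x(0)\qquad(t\in J). \tag{3.4}$$

By monotone convergence, $J$ is closed.

Suppose $J$ has a largest element $t$, and put $T_N=\sum_{n\ge N}|x(n)|t^n$. For $N>s$,

$$0\le\sum_{n\ge N}w(n)t^n=-\sum_{|j|\le s}c(j)\,t^j\,T_{N-j}.$$

With $C=\sum_j|c(j)|t^j$, this gives

$$c[t]\,T_{N+s}\le\sum_{|j|\le s}c(j)\,t^j\,(T_{N+s}-T_{N-j})\le C\,(T_{N-s}-T_{N+s}).$$

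Therefore

$$T_{N+s}\le\frac{C}{C+c[t]}\,T_{N-s}.$$

The tails $T_N$ thus decay geometrically, so $J$ contains numbers larger than $t$. This contradiction shows that $J=[1,\infty)$. Letting $t\to\infty$ in (3.4) proves the lemma. ∎

**Theorem 3.6.** Let $m$ be a stable, finitely supported stencil on $\mathbb Z^d$ with $\hat m(0)=0$. The following are equivalent:

(a) every section of $m$ belongs to $\mathcal C$;

(b) every section of $m$ is a limit of matrices in $\mathcal H$;

(c) $m$ is a Z-stencil.

**Proof:** Clearly (c) implies (a), and (a) implies (b). Assume (b), and take $x$ from Theorem 3.4. For $v\in\mathbb Z^d$ and a stencil $z$, define a stencil on $\mathbb Z$ by

$$z^v(n)=\sum_{l\cdot v=n}z(l).$$

This operation preserves total sums, convolutions and the Z property.

Given $k\ne0$, choose $v$ so that $l\mapsto l\cdot v$ is one-to-one on the finite set consisting of $0$, $k$ and the support of $m$. Then $m^v\ne0$, and Lemma 3.5 yields $x^v(k\cdot v)=0$. This number is a sum of nonpositive terms, one of which is $x(k)$. Hence $x(k)=0$. It follows that $x=\delta$, so $m=m*x$ is a Z-stencil. ∎

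The inclusion of (b) makes the conclusion insensitive to small perturbations.

**Corollary 3.7.** Let $m$ be a stable, finitely supported stencil with $\hat m(0)=0$ that is not a Z-stencil. There are $L$ and $\epsilon>0$ with the following property. If a positive multiple of some principal submatrix of $M\in P$ lies within $\epsilon$ of $M_{B_L}$, then $M\notin\mathcal C$ and $M$ has no universal form.

**Proof:** Some section of $m$ lies outside the closure of $\mathcal H$. Since $\mathcal H$ is closed under taking principal submatrices, so does $M_{B_L}$ for large $L$. Now use the same closure property, the invariance of $\mathcal H$ under positive scaling, and Lemma 3.2. ∎

**Remark 1.** Suppose a scheme with variable coefficients produces P-matrices, and that near one interior point its rescaled entries tend to such a stencil $m$ as the mesh is refined. By the corollary, its matrices lie outside $\mathcal C$ on all sufficiently fine meshes. Boundary conditions and lower-order terms, symmetric or not, make no difference.

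Implicit schemes give stencils of infinite support, to which Theorem 3.6 does not apply. Their accuracy is nevertheless limited.

**Theorem 3.8.** Let $m$ be a stable stencil all of whose sections belong to $\mathcal C$. Suppose that $\hat m(\theta)=\Phi(\theta)+o(|\theta|^2)$ as $\theta\to0$, where $\Phi$ is a quadratic form. Then

$$\hat m(tv)\le\Phi(v)\,(2-2\cos t)\qquad(v\in\mathbb Z^d,\ t\in R). \tag{3.5}$$

Consequently $\Phi\ne0$, and $\hat m-\Phi$ is not $o(|\theta|^4)$.

**Proof:** Take $x$ and $y$ from Theorem 3.4. Then $\hat y=\hat m\hat x$ and $\hat y(0)=0$. By (3.2) and Fatou's lemma,

$$\tfrac12\sum_{k\ne0}|y(k)|\,(k\cdot v)^2\le\lim_{t\to0}\frac{\hat y(tv)}{t^2}=\Phi(v)\,\hat x(0).$$

If $\hat x(0)=0$, this inequality for all $v$ forces $y=0$. That is impossible, because $\hat x>0$ almost everywhere and $m\ne0$. Thus $\hat x\ge\hat x(0)>0$. Since $1-\cos nt\le n^2(1-\cos t)$ for integers $n$, we obtain

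$$\hat x(0)\,\hat m(tv)\le\hat y(tv)\le\hat x(0)\,\Phi(v)\,(2-2\cos t),$$

which is (3.5).

The points $tv$ are dense and $m$ is stable, so $\Phi(v)>0$ for some $v\in\mathbb Z^d$. For this $v$, (3.5) gives

$$\Phi(tv)-\hat m(tv)\ge\Phi(v)\,t^4/12+O(t^6). \qquad ∎$$

For the operator $-u''$, inequality (3.5) becomes $\hat m(t)\le2-2\cos t\le t^2$. So among the stencils covered by the theorem, the stencil $(-1,2,-1)$ used in [4] has the smallest error at every frequency.

Each scheme in the following table has sections outside $\mathcal C$.

| Operator | Scheme | Theorem |
|---|---|---|
| $-u''$ | $\frac1{12}(1,-16,30,-16,1)$ | 3.6 |
| $u''''$ | $(1,-4,6,-4,1)$ | 3.6 |
| $-u_{11}-u_{22}$ | bilinear elements on rectangles with side ratio above $\sqrt2$ | 3.6 |
| $-a_{11}u_{11}-2a_{12}u_{12}-a_{22}u_{22}$ with $\lvert a_{12}\rvert>\min(a_{11},a_{22})$ | any consistent stable stencil supported in $B_1$ | 3.6 |
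| $-u''$ | Numerov's scheme, with symbol $6(2-2\cos t)/(5+\cos t)$ | 3.8 |

TABLE 1

In the third row, with mesh widths $h_1<h_2$, one off-diagonal weight is $h_2/(3h_1)-2h_1/(3h_2)>0$. In the fourth row, a Z-stencil would give $|a_{12}|\le\min(a_{11},a_{22})$ by (3.2). The stencils in the first two rows are convolutions of two Z-stencils, so products and quotients do behave differently.

**Remark 2.** Zero sum, finite support and symmetry are all needed in Theorem 3.6.

(i) The stable stencil $(1,4,1)$ has strictly diagonally dominant sections. These belong to $\mathcal C$ by [4, Corollary 3.22].

(ii) The stencil with symbol $(2-2\cos t)/(1-\frac12\cos2t)$ has zero sum, and its sections belong to $\mathcal C$ by Theorem 3.4. Expanding the denominator in a geometric series shows that $m(2)>0$.

(iii) The one-sided weights $3,-4,1$ have zero sum and give triangular matrices with positive diagonal. Their canonical factors are unit triangular, and hence Minkowski.

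We do not treat nonsymmetric stencils further, and our proof gives no bound on $L$ in Corollary 3.7.

## 4. CONNECTION WITH BERNSTEIN FUNCTIONS

We turn to matrices of the form $f(A)$. When $A$ is a Stieltjes matrix, the spectral theorem defines $f(A)$ for every function $f:(0,\infty)\to(0,\infty)$, and $f(A)$ is positive definite. The cases $f(t)=t$ and $f(t)=1/t$ are covered by [4, Corollary 2.3]. We determine all positive functions that carry Stieltjes matrices into $\mathcal C$ (Theorem 4.4), and then show how to recognize them.

**Definition 4.1.** A *Bernstein quotient* is a function $g/h$, where $g$ and $h$ are nonzero Bernstein functions. A nonnegative sequence $\xi(0),\dots,\xi(N)$ is *alternating* if $\xi(1)>0$ and $(-1)^{l-1}\Delta_1^l\xi(k)\ge0$ whenever $l\ge1$ and $k+l\le N$.

An alternating sequence is nondecreasing and concave, so

$$1\le\xi(l)/\xi(k)\le l/k\qquad(1\le k\le l\le N). \tag{4.1}$$

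**Lemma 4.2.** Let $f:(0,\infty)\to(0,\infty)$. Suppose that for all $\sigma,\tau>0$ and $N\ge1$ there are alternating sequences $\xi$ and $\eta$ with

$$\eta(k)=f(\sigma+k\tau)\,\xi(k)\qquad(0\le k\le N). \tag{4.2}$$

Then $f$ is a Bernstein quotient, and

$$u/v\le f(v)/f(u)\le v/u\qquad(0<u<v). \tag{4.3}$$

**Proof:** Given $u<v$, let $\tau=(v-u)/n$, with $n$ so large that $\tau<u$. Write $u=\sigma+k\tau$ with $0<\sigma\le\tau$ and $k\geq1$, and put $N=k+n$. By (4.1) and (4.2), the ratio $f(v)/f(u)$ lies between $k/N$ and $N/k=(v-\sigma)/(u-\sigma)$. Letting $n\to\infty$ gives (4.3). In particular, $f$ is continuous.

Now take $\sigma=\tau=2^{-\nu}$ and $N=4^\nu$. Scale the corresponding sequences so that $\xi_\nu(2^\nu)=1$. For a dyadic rational $t>0$ and all large $\nu$, define

$$h_\nu(t)=\xi_\nu(2^\nu t),\qquad g_\nu(t)=\eta_\nu(2^\nu t)=f(t+2^{-\nu})\,h_\nu(t).$$

By (4.1), $\min(1,t)\le h_\nu(t)\le\max(1,t)$. Along a subsequence, therefore, $h_\nu$ converges at every dyadic $t>0$ to a positive limit $h(t)$, and $g_\nu(t)\to f(t)h(t)$. The limit satisfies $1\le h(v)/h(u)\le v/u$ for dyadic $u<v$. Hence $h$ extends continuously to $(0,\infty)$, and $g=fh$ is continuous as well.

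An $l$-th difference whose step is a positive integer is a sum of $l$-th differences with step one. So $g$ and $h$ satisfy condition (b) of Theorem 2.1 for dyadic $t$ and $\tau$, and by continuity for all $t$ and $\tau$. Both are therefore Bernstein functions. ∎

To produce the sequences in (4.2), we choose $A$ with so much symmetry that the canonical factor of $f(A)$ must share its eigenvectors. The matrices come from the Hamming scheme [6]. The idea of reaching completely monotone functions through spaces of growing size goes back to Schoenberg [18].

**Lemma 4.3.** Let $f:(0,\infty)\to(0,\infty)$. If $f(A)\in\mathcal C$ for every Stieltjes matrix $A$, then $f$ satisfies the hypothesis of Lemma 4.2.

**Proof:** Fix $\sigma$, $\tau$ and $N$, and let $b\ge2$ be an integer. We index matrices by the words of length $N$ over an alphabet of $b$ letters. Let $J_i$ be the Kronecker product of $N$ matrices of order $b$, with $ee^T/b$ in position $i$ and $I$ elsewhere. Then

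$$A=\sigma I+\tau\sum_{i=1}^N(I-J_i)$$

is a Stieltjes matrix. Let $X^*$ be the canonical factor of $f(A)$, and put $Y=f(A)X^*\in Z$. By Lemma 3.2, $X^*\in K$.

The matrix $A$ is unchanged when we permute the positions, or the letters in any one position. The same is therefore true of $f(A)$, $X^*$ and $Y$. These permutations act transitively on the ordered pairs of words that differ in exactly $j$ positions. Let $E_j$ be the stochastic matrix that is constant on such pairs and zero elsewhere. We conclude that

$$X^*=c_0I+\sum_{j=1}^Nc_j(I-E_j),\qquad Y=d_0I+\sum_{j=1}^Nd_j(I-E_j),$$

with $c_j,d_j\ge0$ for $j\ge1$. Since $X^*e=c_0e$ and $X^*\in K$, we have $c_0>0$. Also $d_0=f(\sigma)c_0>0$.

Choose $u\ne0$ in $R^b$ with $e^Tu=0$. Let $v^k$ be the Kronecker product of $k$ copies of $u$ followed by $N-k$ copies of $e$. Then $Av^k=(\sigma+k\tau)v^k$.

The matrix $E_j$ is the average, over the $j$-element sets $T$ of positions, of the Kronecker products having $(ee^T-I)/(b-1)$ in the positions $T$ and $I$ elsewhere. Hence $E_jv^k=\phi_j(k)v^k$, where

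$$\phi_j(k)=\binom Nj^{-1}\sum_{|T|=j}\Big(\frac{-1}{b-1}\Big)^{|T\cap\{1,\dots,k\}|}.$$

Applying $Y=f(A)X^*$ to $v^k$, we find that (4.2) holds for

$$\xi(k)=c_0+\sum_{j=1}^Nc_j\big(1-\phi_j(k)\big),\qquad \eta(k)=d_0+\sum_{j=1}^Nd_j\big(1-\phi_j(k)\big).$$

Multiply all the coefficients by one positive number so that $\xi(1)=1$ and $\eta(1)=f(\sigma+\tau)$. Since

$$1-\phi_j(1)=\frac jN\cdot\frac b{b-1}\ge\frac1N,$$

the coefficients are then bounded independently of $b$. Let $b\to\infty$ along a subsequence on which they converge. We have

$$\phi_j(k)\to\binom{N-k}{j}\Big/\binom Nj ,$$

and Pascal's rule gives

$$(-\Delta_1)^l\binom{N-k}{j}=\binom{N-k-l}{j-l}\ge0\qquad(k+l\le N).$$

The limiting sequences $\xi$ and $\eta$ are therefore alternating, and they satisfy (4.2). ∎

**Theorem 4.4.** For a function $f:(0,\infty)\to(0,\infty)$, the following are equivalent:

(a) $f(A)\in\mathcal C$ for every Stieltjes matrix $A$, of every order;

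(b) $f$ is a Bernstein quotient;

(c) $f$ extends holomorphically to the open right half-plane, and $f(A)\in\mathcal H$ for every $A\in K$.

When these hold and $A\in K$, every $p$ with $p^TA>0$ is a universal form for $f(A)$.

**Proof:** Obviously (c) implies (a). Lemmas 4.3 and 4.2 show that (a) implies (b). The remaining implication rests on the familiar subordination argument [17].

Let $f=g/h$ be a Bernstein quotient. It extends holomorphically because $h$ has no zero in the right half-plane. Let $A\in K$, and choose $v$ and $p$ with $Av>0$ and $p^TA>0$. Both vectors are positive, since $A^{-1}\ge0$. By (2.1),

$$g(A)=g_0I+g_1A+\int\big(I-\exp(-uA)\big)\,d\mu(u).$$

For $u\geq 0$ the matrix $\exp(-uA)$ is nonnegative and nonsingular, and

$$I-\exp(-uA)=\int_0^u\exp(-sA)\,A\,ds=\int_0^uA\exp(-sA)\,ds .$$

It follows that $Y=g(A)$ is a Z-matrix with $Yv>0$ and $p^TY>0$. The same holds for $X=h(A)$. Since $f(A)X=Y$, we have $f(A)\in\mathcal C$.

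For an index set $\alpha$, form the matrix $W$ by taking the rows in $\alpha$ from $Y$ and the other rows from $X$. Then $W\in Z$ and $Wv>0$, so $W\in K$. Hence

$$\det f(A)_{\alpha\alpha}=\det W/\det X>0 ,$$

and $f(A)\in P$. The final assertion follows from $p^TX>0$ and Theorem 2.2. ∎

**Remark 1.** Cottle and Pang point out that computing the linear form can be costly [4, Remark 1]. In Theorem 4.4 the form does not depend on $f$. If $A$ has positive column sums, one may always take $p=e$.

**Remark 2.** By (4.3), the power $t^s$ has the property in Theorem 4.4 only if $|s|\le1$. These powers do have it, since $t^{|s|}$ is a Bernstein function. For the same reason, $\exp(\pm t)$ and all polynomials of degree at least two are excluded. On the other hand,

$$t^a+t^{-b}=(1+t^{a+b})/t^b$$

is a Bernstein quotient when $a,b>0$ and $a+b\le1$. It is not monotone, so neither it nor its reciprocal is a Bernstein function.

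Condition (b) involves two unknown functions. They can be eliminated by a recursion on Taylor coefficients, which is the analogue of (3.1) for power series.

**Proposition 4.5.** Let $f$ be positive and real analytic on $(0,\infty)$. For $s>0$, write

$$F(z)=f(s-sz)/f(s)=1+\sum_{k\ge1}c_kz^k,$$

and define

$$a_k=\max\Big\{0,\ c_k-\sum_{j=1}^{k-1}c_{k-j}\,a_j\Big\}\qquad(k\ge1).$$

Then $f$ is a Bernstein quotient if and only if $\sum_ka_k\le1$ for every $s>0$.

**Proof:** Consider the formal series $x=1-\sum a_kz^k$ and $y=Fx=1-\sum b_kz^k$. The recursion says that $\min(a_k,b_k)=0$ for every $k$.

"Necessity". Let $f=g/h$ with $g$ and $h$ Bernstein. For $|z|<1$,

$$\frac{h(s-sz)}{h(s)}=1-\sum_{k\geq1}\alpha_kz^k,\qquad \frac{g(s-sz)}{g(s)}=1-\sum_{k\geq1}\beta_kz^k .$$

The $\alpha_k$ and $\beta_k$ are nonnegative, and each family has sum at most one because $g$ and $h$ are positive. Define the series $u$ by $x=(1-\sum\alpha_kz^k)u$. Then also $y=(1-\sum\beta_kz^k)u$. Comparing coefficients and using $\min(a_k,b_k)=0$, we get

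$$u_0=1,\qquad u_k=\min\Big\{\sum_{j=1}^k\alpha_ju_{k-j},\ \sum_{j=1}^k\beta_ju_{k-j}\Big\}.$$

By induction, $0\le u_k\le1$. Thus $x$ converges and is positive on $[0,1)$, whence $\sum a_k\le1$.

"Sufficiency". Now $x$ converges in the open unit disk and is positive on $[0,1)$. Near zero, $y$ represents the function $Fx$, which is analytic along $[0,1)$. By Pringsheim's theorem [20, §7.21], a power series with nonnegative coefficients is singular at the positive point of its circle of convergence. Since $b_k\ge0$, the series $y$ also converges in the open unit disk.

On $(0,s)$, the functions

$$h(t)=x(1-t/s),\qquad g(t)=f(s)\,y(1-t/s)=f(t)h(t)$$

are positive, and their derivatives have the signs required of a Bernstein function. If $s>\sigma+N\tau$, their values at the points $\sigma+k\tau$ form alternating sequences that satisfy (4.2). Lemma 4.2 now applies. ∎

We close with an example in which the boundary of the class can be found exactly.

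**Example.** Let $\gamma>0$ and $\kappa\ge0$. We claim that

$$A+\gamma\,(A+\kappa I)^{-1}\in\mathcal C\ \text{ for every }A\in K\quad\text{if and only if}\quad 4\gamma\le\kappa^2 .$$

By Theorem 4.4, we must decide when $f(t)=t+\gamma/(t+\kappa)$ is a Bernstein quotient.

Suppose $f=g/h$ with $g$ and $h$ Bernstein. Since $h(t)\le g(t)/t$, the increasing function $h$ is bounded, and we may assume that its limit is one. Then $g_1=1$ in (2.1), so $g(t)-t$ is nonnegative and nondecreasing. But

$$g(t)-t=t\big(h(t)-1\big)+\frac{\gamma\,h(t)}{t+\kappa}\le\frac{\gamma}{t+\kappa}\to0\qquad(t\to\infty).$$

Hence $g(t)=t$. So $f$ is a Bernstein quotient exactly when

$$\frac{t}{f(t)}=1-\frac{\gamma}{t^2+\kappa t+\gamma}$$

is a Bernstein function.

By (2.1), this happens exactly when $1/(t^2+\kappa t+\gamma)$ is the Laplace transform of a nonnegative measure. It is the transform of the solution of

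$$w''+\kappa w'+\gamma w=0,\qquad w(0)=0,\qquad w'(0)=1,$$

and this solution is nonnegative if and only if $\kappa^2\ge4\gamma$. The claim follows. In particular, although $A$ and $A^{-1}$ belong to $\mathcal C$ for every Stieltjes matrix $A$, their sum need not.
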